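# Constant Parameter Estimation in Differential Equation Models with Rough Time-varying Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how smooth the unknown time-varying coefficients of an ordinary differential equation must be for a constant parameter of the same equation to be root-$n$ estimable from noisy measurements of the state. We find the exact Hölder exponent for every smooth system satisfying a constant rank condition. If the parameter is identifiable, the exponent is one of $5/4,\ 1,\ 1/4,\ 1/6,\ 1/10,\ 1/14,\ldots$ or $0$, and all these values occur. In the linear model with time-varying covariates, measurement errors in the covariates raise the exponent from $0$ to $1/4$, and we find the minimax rate below it.

**Keywords:** differential equation; Lie bracket; measurement error; minimax rate; quadratic functional.

## 1. Introduction

Dynamic models in the sciences often combine physical constants with rates that drift during the experiment. Such a model has the form
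$$X'(t)=F(t,X(t),\beta(t),\alpha),\qquad t\in[0,1],\tag{1}$$
where $F$ is known, $\beta(t)\in\mathbb R^k$ is an unknown function and $\alpha\in\mathbb R$ is an unknown constant. Repeated experiments are stacked in the state $X(t)\in\mathbb R^D$. The data are
$$Y_i=X(t_i)+\epsilon_i,\qquad 1\le i\le n.\tag{2}$$

When $\beta$ is absent, estimators based on smoothing are root-$n$ consistent (Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015). When $F$ itself is unknown, minimax theory has been developed by Schötz (2026) and Schötz and Siebel (2024). For the mixed model (1), Martinelli (2022) studied identifiability. The closest work to ours is Xue, Miao and Wu (2010), who gave sufficient conditions for asymptotic normality of a sieve estimator of the constants. These works do not determine how much smoothness of $\beta$ is necessary.

Another line of work estimates $\beta$ in two steps (Chen and Wu, 2008). Lian (2009) studied this method for the case $\alpha=0$ of
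$$X_{1l}'(t)=\sum_{d=1}^p\beta_d(t)X_{dl}(t)+\alpha V_l,\qquad 1\le l\le m,\tag{3}$$
where $l$ indexes experiments and the $V_l$ are known. He observed that errors in the covariates replace a linear functional of the data by a quadratic one, and he set constant coefficients aside as the easier part of the problem. This suggests a question. Is the quadratic functional only a feature of one method, or can it prevent every method from estimating even the constant $\alpha$ at the root-$n$ rate?

It can. For Hölder smoothness $s<1/4$, the minimax rate for $\alpha$ in (3) is $n^{-1/2}$ with exact covariates and $n^{-(4s+2)/(4s+5)}$ with noisy ones. We obtain this from a classification of the systems (1), in which the root-$n$ threshold is read off from derivatives and Lie brackets of $F$. For example, in Michaelis–Menten kinetics with a drifting Michaelis constant, the threshold is $5/4$ with two experiments and $1$ with any larger number.

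Several of our tools have known origins. Second order expansions and mixture lower bounds for integral functionals come from Bickel and Ritov (1988) and Birgé and Massart (1995), and our value $5/4$ corresponds to their threshold for an integrated squared derivative. We match moments of priors as in Lepski, Nemirovski and Spokoiny (1999). It is classical that fast inputs produce averaged velocities (Young, 1969) and Lie brackets (Kurzweil and Jarník, 1987; Liu, 1997). Brackets also appear in the recovery bounds of Gusev, Romanenkova and Zaytsev (2026) for sampled drivers. Lemma 6 uses a roughness argument of the kind found in Hairer and Pillai (2013).

## 2. Smoothness thresholds and minimax rates

Write $F_x,F_b,F_\alpha$ for the first derivatives of $F(t,x,b,\alpha)$, and $F_\mu=\partial_b^\mu F$ for a multi-index $\mu$. The indices $\mu,\nu$ are always nonzero. The bracket of two vector fields is $[U,V]=V_xU-U_xV$. At each point $(t,x,b,\alpha)$ define
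$$\mathcal E_j=\operatorname{span}\{F_\mu:|\mu|\le j\},\qquad \mathcal B_1=\operatorname{span}\{F_\mu:\text{all }\mu\},$$
$$\mathcal B_r=\mathcal B_1+\operatorname{span}\{\partial_b^\kappa[F_\mu,F_\nu]:\ |\kappa|\ge0,\ |\mu|+|\nu|\le r\},\qquad \mathcal B_\infty=\bigcup_r\mathcal B_r.$$
The threshold will be decided by the position of $F_\alpha$ in the chain
$$\mathcal E_1\subset\mathcal E_2\subset\mathcal B_1\subset\mathcal B_2\subset\cdots\subset\mathcal B_\infty.\tag{4}$$

Fix a solution $(\alpha_0,\beta_0,X_0)$ of (1), and let $\Gamma=\{(t,X_0(t),\beta_0(t),\alpha_0):0\le t\le1\}$. The following assumptions are in force throughout.

(i) $\beta_0$ is $C^\infty$, $F$ is $C^\infty$ near $\Gamma$, and $F_b$ has rank $k$ on $\Gamma$.

(ii) On some neighbourhood of $\Gamma$, each space in (4) has constant dimension, and so does its sum with $\mathbb RF_\alpha$.

(iii) The $t_i$ are i.i.d. with a density on $[0,1]$ bounded above and away from zero.

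(iv) The $\epsilon_i$ are i.i.d., independent of the $t_i$, with mean zero and finite fourth moment. For lower bounds they are $N(0,\sigma^2I)$ with $\sigma>0$.

By (ii), each space contains $F_\alpha$ either everywhere or nowhere near $\Gamma$.

Let $\|\cdot\|_{(s)}$ be the Hölder norm. It is the supremum norm on continuous functions for $s=0$, that norm plus the $s$-Hölder constant for $0<s\le1$, and $\|u\|_\infty+\|u'\|_{(s-1)}$ for $s>1$. For a sufficiently small fixed $\rho>0$, let $\Theta_s$ consist of the solutions $(\alpha,\beta,X)$ of (1) with
$$|\alpha-\alpha_0|\le\rho,\qquad |X(0)-X_0(0)|\le\rho,\qquad\|\beta-\beta_0\|_{(s)}\le\rho.$$
These sets decrease in $s$, and $\|X\|_{(s+1)}$ is bounded on $\Theta_s$. We study
$$R_n(s)=\inf_{\hat\alpha}\sup_{\Theta_s}E|\hat\alpha-\alpha|.$$
The letters $C,c$ denote positive constants independent of $n$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product.

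We begin with the estimators. Split the sample into three nearly equal parts, and let $Y^{(j)}(t)$, $j=0,1,2$, be the observation in part $j$ whose time is nearest to $t$.

**Lemma 1.** *Let $0\le s\le5/4$ and $\delta=1/\lceil n^{1/(2s+3)}\rceil$. Uniformly on $\Theta_s$, the following hold.*

*(a) There is a pilot $(\tilde\alpha,\tilde\beta,\tilde X)\in\Theta_s$, computed from $Y^{(0)}$, such that $e=X-\tilde X$ satisfies $\|e\|_4\le W\delta^{s+1}$ and $\|e'\|_4\le W\delta^s$, where $W\ge1$ and $EW^4\le C$.*

*(b) Let $\ell$ be a linear form and $Q$ a bilinear form on $L^2$, computed from $Y^{(0)}$. Suppose that $\ell$, $Q(e,\cdot)$ and $Q(\cdot,e)$ have norms at most $A_1$, and that $Q$ has Hilbert–Schmidt norm at most $A_2$. With $\hat e_j=Y^{(j)}-\tilde X$,*
$$E|\ell(\hat e_1)+Q(\hat e_1,\hat e_2)-\ell(e)-Q(e,e)|\le C(A_1n^{-1/2}+A_2n^{-1}).$$

*Proof.* Put $\zeta_j=Y^{(j)}-X$, and let $d(t)$ be the length of the nearest neighbour cell containing $t$. If $d(t)>2y$, an interval of length $y$ next to $t$ contains at most one design point. Hence $P(d(t)>2y)\le Ce^{-cny}$ and $Ed(t)^4\le Cn^{-4}$.

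For $g\in L^2$, discretization contributes at most $C\|g\|_2\|d\|_2$ to $\langle g,\zeta_j\rangle$. The contribution of the errors has conditional fourth moment at most $C(\int|g|^2d)^2$. Therefore
$$E\langle g,\zeta_j\rangle^4\le C\|g\|_2^4n^{-2}.\tag{5}$$
Condition on $Y^{(0)}$ and write $\hat e_j=e+\zeta_j$. Applying (5) to $\zeta_1$ and then to $\zeta_2$ gives $EQ(\zeta_1,\zeta_2)^2\le CA_2^2n^{-2}$. The other terms are linear, so (b) follows.

Let $\check X$ be the $L^2$ projection of $Y^{(0)}$ on piecewise quadratics with mesh $\delta$. By (5),
$$E\|\check X-X\|_4^4\le C\{\delta^{4(s+1)}+(n\delta)^{-2}\}\le C\delta^{4(s+1)}.$$
Choose the pilot to minimize $\|\check X-\tilde X\|_4$, to within $1/n$, over a countable dense set of trajectories in $\Theta_s$. Comparing $e$ with its Taylor polynomial on each mesh interval gives $\|e'\|_4\le C(\|e\|_4/\delta+\delta^s)$. This proves (a). $\Box$

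Fix a smooth probability density $w$ supported in a sufficiently short interval around $1/2$. Let $K$ be a smooth even density supported on $[-1,1]$, let $K_h=K(\cdot/h)/h$, and put
$$P_hu=\tfrac13(4K_h-K_{2h})*u.$$
With $\Delta_yu=u(\cdot+y)-2u+u(\cdot-y)$, we have $u-P_hu=\frac16\int K_h(y)\Delta_y^2u\,dy$. Suppose that $u,v$ have bounded $\|\cdot\|_{(s)}$ norms, $s\le5/4$, and $u$ vanishes outside the support of $w$. Then
$$|v-P_hv|\le Ch^s\ \text{ on }\operatorname{supp}w,\qquad |(P_hu)'|\le C(1+h^{s-1}),\qquad|\langle u-P_hu,v\rangle|\le Ch^{2s}.\tag{6}$$
The last bound uses $\langle\Delta_y^2u,v\rangle=\langle\Delta_yu,\Delta_yv\rangle$.

If a space $\mathcal S$ in (4) does not contain $F_\alpha$, projecting $F_\alpha$ on $\mathcal S^\perp$ and rescaling gives a smooth field $\lambda$ with
$$\lambda\perp\mathcal S,\qquad\lambda^TF_\alpha=1.\tag{7}$$
We use $\lambda$ to build a function $L(t,x,v,\alpha)$ that eliminates $\beta$, in the sense that
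$$L(t,x,F(t,x,b,\alpha),\alpha)=0.\tag{8}$$
Given $L$, put
$$J(Z,\alpha)=\int wL(t,Z,Z',\alpha)\,dt,\qquad T=J(X,\tilde\alpha),\qquad\eta=\alpha-\tilde\alpha.$$
Then $J(X,\alpha)=J(\tilde X,\tilde\alpha)=0$. We write $g=wL_x$, $\phi=wL_v$ and $M=wL_{vv}/2$, all evaluated along the pilot.

**Lemma 2.** *(a) If $F_\alpha\notin\mathcal E_1$, then $R_n(s)\le Cn^{-4s/(4s+5)}$ for $0<s\le5/4$.*

*(b) If $F_\alpha\notin\mathcal E_2$, then $R_n(1)\le Cn^{-1/2}$.*

*Proof.* In (7) take $\mathcal S=\mathcal E_1$ for (a) and $\mathcal S=\mathcal E_2$ for (b). Near the point of $\Gamma$ with $t=1/2$, the implicit function theorem gives a smooth $B$ with $B(t,x,F(t,x,b,\alpha),\alpha)=b$. Let $L=\lambda^T(v-F)$, with $\lambda$ and $F$ evaluated at $b=B(t,x,v,\alpha)$. Then (8) holds. At the points appearing in (8) we have $L_v=\lambda$, and differentiation of (8) gives
$$L_\alpha=-1,\qquad F_{b_i}^TL_{vv}F_{b_j}=-\lambda^TF_{b_ib_j}.\tag{9}$$
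Thus $T=\eta+O(\eta^2)$, and $|\eta|\le2|T|$ because $\rho$ is small. Expansion around the pilot gives
$$T=\langle g,e\rangle+\langle\phi,e'\rangle+\langle Me',e'\rangle+O\Big(\int|e|^2+|e||e'|+|e'|^3\Big).$$
The functions $\phi,M,e'$ have bounded $\|\cdot\|_{(s)}$ norms. By (6),
$$\langle\phi,e'\rangle=-\langle(P_h\phi)',e\rangle+O(h^{2s}).\tag{10}$$
Taking $h=\delta$ shows that $|\eta|\le CW^2(\delta^{s+1}+\delta^{2s})$. Consequently
$$\eta=\langle g,e\rangle+\langle\phi,e'\rangle+\langle Me',e'\rangle+O\{W^4(\delta^{2s+1}+\delta^{3s})\}.\tag{11}$$

For (a), take $h=n^{-2/(4s+5)}$, so that $\delta^{2s+1}+\delta^{3s}\le Ch^{2s}$. Define
$$\ell(u)=\langle g-(P_h\phi)',u\rangle,\qquad Q(u,v)=\langle M(P_hu)',(P_hv)'\rangle.$$
With $z=e'-P_he'$, (6) gives
$$\langle Me',e'\rangle-Q(e,e)=2\langle Me',z\rangle-\langle Mz,z\rangle=O(h^{2s}).$$
Hence $\eta=\ell(e)+Q(e,e)+O(W^4h^{2s})$.

By (6) we may take $A_1=C(1+h^{s-1})$ in Lemma 1. The kernel of $Q$ is $O(h^{-3})$ and vanishes beyond distance $4h$ from the diagonal, so $A_2=Ch^{-5/2}$. Since $n^{-1/2}=h^{s+5/4}$, the estimator $\tilde\alpha+\ell(\hat e_1)+Q(\hat e_1,\hat e_2)$ has risk $O(h^{2s})$.

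For (b), take $s=1$. On the support of $w$, smoothness of $B$ gives $|\beta-\tilde\beta|\le C(|e|+|e'|+|\eta|)$. Therefore
$$e'=F_b(\beta-\tilde\beta)+z,\qquad|z|\le C(|e|+|\eta|+|e'|^2),$$
with $F_b$ evaluated along the pilot. By (9), $F_b^TMF_b=0$, so
$$\langle Me',e'\rangle=2\langle Me',z\rangle-\langle Mz,z\rangle=O(W^4\delta^3).$$
Now $\delta^3\le n^{-3/5}$ and $\phi$ is Lipschitz. By (11) and Lemma 1, $\tilde\alpha+\langle g-\phi',\hat e_1\rangle$ has risk $O(n^{-1/2})$. $\Box$

Further along the chain, $L$ can be chosen affine in $v$. The quadratic term is then a signed area, and brackets control its smoothing bias.

**Lemma 3.** *If $r\ge2$ and $F_\alpha\notin\mathcal B_{r-1}$, then $R_n(s)\le Cn^{-(2rs+2)/(2rs+5)}$ for $0\le s\le1/(2r)$. If $F_\alpha\notin\mathcal B_\infty$, then $R_n(0)\le Cn^{-1/2}$.*

*Proof.* Each $\mathcal B_j$ has constant dimension, and its generators are closed under $\partial_b$. A local frame $G$ therefore satisfies linear equations $\partial_{b_i}G=GA_i$, so $\mathcal B_j$ is locally independent of $b$. In particular,
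$$F(t,x,b,\alpha)-F(t,x,b',\alpha)\in\mathcal B_1.$$
Take $\mathcal S=\mathcal B_{r-1}$ or $\mathcal B_\infty$ in (7), and freeze $\lambda$ at $b_0=\beta_0(1/2)$. Then
$$L=\lambda(t,x,\alpha)^T\{v-F(t,x,b_0,\alpha)\}$$
satisfies (8), and $-J_\alpha=\int w\lambda^TF_\alpha\ge1/2$ at every solution in $\Theta_s$.

As $L$ is affine in $v$, integration by parts shows that $J$ and $J_\alpha$ are Lipschitz in $(Z,\alpha)\in L^2\times\mathbb R$ over curves with bounded derivative. Hence $|\eta|\le C|T|\le C\|e\|_2$ and
$$T=\tilde\kappa\eta+O(\|e\|_2^2),\qquad\tilde\kappa=-J_\alpha(\tilde X,\tilde\alpha).$$
Let $\Omega=w(\lambda_x-\lambda_x^T)/2$ along the pilot. Expanding $T$, and integrating the symmetric part of $w\lambda_x$ by parts, gives
$$\tilde\kappa\eta=\langle g-\phi',e\rangle+\langle e',\Omega e\rangle+O(\|e\|_2^2).\tag{12}$$

Define
$$Q(u,v)=-\langle u,(\Omega P_hv)'\rangle,\qquad\Lambda(u,v)=\langle u',\Omega(v-P_hv)\rangle.$$
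Since $\Omega$ is Lipschitz, $Q$ has Hilbert–Schmidt norm $O(h^{-3/2})$. Fixing a Lipschitz function in either argument of $Q$ or $\Lambda$ gives a form bounded on $L^2$, uniformly in $h$. Moreover,
$$\langle e',\Omega e\rangle=Q(e,e)-\Lambda(\tilde X,e)-\Lambda(e,\tilde X)+\Lambda(X,X)-\Lambda(\tilde X,\tilde X).\tag{13}$$

To bound the last two terms, put $H(z)=\int X'(t)^T\Omega(t)X'(t-z)\,dt$. The definition of $P_h$ gives
$$\Lambda(X,X)=\frac23\int K_h(y)\int_0^y\{2H(z)-H(2z)\}\,dz\,dy.$$
Let $|z|\le h$ and $v_i=X'(t-iz)$. Antisymmetry of $\Omega$ and a shift of $t$ give
$$2H(z)-H(2z)=\int(v_1-v_0)^T\Omega(v_2-v_0)\,dt+O(h).$$
Here $v_i-v_0=U_i(X(t))+O(h)$, where
$$U_i(x)=F(t,x,\beta(t-iz),\alpha)-F(t,x,\beta(t),\alpha).$$
Differentiating $\lambda^TU_i=0$ in $x$ gives
$$U_1^T(\lambda_x-\lambda_x^T)U_2=\lambda^T[U_1,U_2].$$

If $\lambda\perp\mathcal B_{r-1}$, Taylor expansion in $b''$ shows that
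$$\lambda^T[F_{b_i}(b'),F_{b_j}(b'')]=O(|b'-b''|^{r-2}).$$
Integrating along two segments of length $O(h^s)$ gives $\lambda^T[U_1,U_2]=O(h^{rs})$. If $\lambda\perp\mathcal B_\infty$, this expression vanishes, because the $U_i$ are smooth combinations of the fields $F_\mu(t,\cdot,b_0,\alpha)$.

Evaluating $\lambda_x$ along the pilot instead of the truth costs $O(|e|+|\eta|)$. Thus
$$|\Lambda(X,X)|\le Ch(h^{rs}+h+\|e\|_2),$$
and the same argument bounds $\Lambda(\tilde X,\tilde X)$.

Let $\ell$ collect the linear terms in (12) and (13). By Lemma 1, the estimator $\tilde\alpha+\{\ell(\hat e_1)+Q(\hat e_1,\hat e_2)\}/\tilde\kappa$ has risk at most
$$C(h^{1+rs}+h^2+n^{-1/2}+n^{-1}h^{-3/2}).$$
Take $h=n^{-2/(2rs+5)}$. For $\mathcal B_\infty$ the first term is absent, and we take $h=n^{-1/3}$. $\Box$

We turn to lower bounds. Let $1/h$ be an integer with $h\ge cn^{-2/5}$, and call $I_j=[jh,(j+1)h)$ a cell. We use three standard facts.

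* **(F1)** If priors on $\Theta_s$ with $\alpha=\alpha_0$ and $\alpha=\alpha_0+\eta$ give data laws within total variation $1/2$, then $R_n(s)\ge\eta/4$.
* **(F2)** By Pinsker's inequality, replacing a random regression curve $Z_1$ by a coupled curve $Z_2$ changes the data law by at most $C\sqrt n\,E\|Z_1-Z_2\|_2$ in total variation.
* **(F3)** With probability tending to one, every cell contains at most $Cnh$ design points.

All $\chi^2$ divergences below are conditional on a design as in (F3).

**Lemma 4.** *Let $\bar X$ be a deterministic curve near $X_0$ and let $\alpha$ be deterministic. Let $(\alpha,\beta,X)\in\Theta_0$ be random with $X(0)=\bar X(0)$. Suppose that the restrictions of $\beta$ to the even cells are independent, and likewise for the odd cells. Put*
$$g=F(t,\bar X,\beta,\alpha)-\bar X',\qquad u(t)=\int_{jh}^tg\quad(t\in I_j),\qquad\xi_j=\int_{I_j}\{g+F_x(t,\bar X,\beta,\alpha)u\}.$$
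*If $|g|\le Ca$ and $|\xi_j|\le Cah^{1+\tau}$ for some $a,\tau\in(0,1]$, then*
$$E\|X-\bar X-u\|_\infty\le C\Big(ah^{1/2+\tau}+\sum_j|E\xi_j|\Big).$$

*Proof.* Let $z=X-\bar X-u$. Since $|u|\le Cah$, Taylor expansion gives, for $t\in I_l$,
$$z(t)=\sum_{j<l}\xi_j+O(ah^2)+O\Big(\int_0^t|z|\Big).$$
Apply Gronwall's inequality, and then Doob's inequality to the centred even and odd sums. $\Box$

**Lemma 5.** *If $F_\alpha\in\mathcal E_2$ and $0<s\le5/4$, then $R_n(s)\ge cn^{-4s/(4s+5)}$.*

*Proof.* Put
$$h=1/\lceil n^{2/(4s+5)}\rceil,\qquad a=c_0h^s,\qquad\eta=c_1a^2,$$
with small constants $c_0,c_1$. Fix an integer $N\ge2/s$, so that $a^N\le h^2$.

*Two profiles with the same average effect.* Let $\phi_*(y)\in\mathbb R^k$ have components $(\cos2\pi y)^{N^{i-1}}$, $1\le i\le k$. Distinct monomials of degree below $N$ become distinct powers of the cosine when evaluated at $\phi_*$. Hence the functions $(\operatorname{grad}b^\mu)(\phi_*)$, $|\mu|\le N$, are linearly independent. Let $\mathcal V$ be their span.

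The moment map $\phi\mapsto(\int_0^1\phi^\mu)_{|\mu|\le N}$ on $\phi_*+\mathcal V$ has their Gram matrix as its derivative at $\phi_*$. It therefore has a smooth local inverse.

Define $\bar X$ by $\bar X(0)=X_0(0)$ and
$$\bar X'=\int_0^1F(t,\bar X,\beta_0+a\phi_*(y),\alpha_0+\eta)\,dy.$$
By (ii), $F_\alpha$ is a smooth combination of the $F_\nu$ with $|\nu|\le2$. By induction, $\partial_b^\kappa\partial_\alpha^jF$ with $j\ge1$ is a smooth combination of the $F_\nu$ with $|\nu|\le|\kappa|+2j$. Expansion at $(t,\bar X,\beta_0,\alpha_0)$ thus gives
$$\bar X'=F+\sum_{|\nu|\le N}\frac{a^{|\nu|}}{\nu!}\Big\{\int_0^1\phi_*^\nu+c_1d_\nu(t)\Big\}F_\nu+O(a^{N+1}),$$
where the $d_\nu$ and their derivatives are bounded uniformly in small $a,c_1$.

Fix $c_1$ so small that the expressions in braces are the moments of a profile $\phi_0(t,\cdot)\in\phi_*+\mathcal V$, smooth in $t$. For both pairs $(\alpha,\phi)=(\alpha_0,\phi_0)$ and $(\alpha_0+\eta,\phi_*)$, expansion in $b$ now gives
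$$F(t,\bar X,\beta_0+a\phi(t,y),\alpha)-\bar X'=aH(t,y)+O(ah^2),$$
$$F_x(t,\bar X,\beta_0+a\phi(t,y),\alpha)=A(t,y)+O(ah^2).$$
Here $H$ and $A$ are even trigonometric polynomials in $y$ of degree at most a fixed $d$. Their coefficients are bounded and Lipschitz in $t$, and $\int_0^1H\,dy=0$.

*A random phase.* Let $\mathbb G=\{i/(2d+1):0\le i\le2d\}$. For each $v\in\mathbb G$ there is a smooth path $p_v$ on $[0,1]$, equal to $0$ near $0$ and to $1+v$ near $1$, with
$$\int_0^1e^{2\pi\mathrm i\,lp_v(y)}\,dy=0,\qquad1\le l\le d.\tag{14}$$
Indeed, take any smooth $p$ with this behaviour at the ends. The vectors $(\int e^{2\pi\mathrm i\,lp}m)_{l\le d}$, for smooth positive densities $m$, form a convex set. If it missed zero, separation would give a nonzero nonnegative trigonometric polynomial of mean zero, which is impossible. Reparametrizing $p$ by the distribution function of a suitable $m$ gives (14).

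Let the $U_j$ be independent and uniform on $\mathbb G$, and put $V_j=U_{j+1}-U_j\bmod1$. On $I_j$ set
$$\beta(t)=\beta_0(t)+a\phi\big(t,\,U_j+p_{V_j}(t/h-j)\big).$$
This function is smooth across cells, and $\|\beta-\beta_0\|_{(s)}\le Cc_0\le\rho$.

We apply Lemma 4. Freezing the first argument of $H$ and using (14) gives $\xi_j=O(ah^2)$. Since $U_j$ is independent of $V_j$, averaging over $U_j$ gives $Eg=O(ah^2)$ and
$$E\int_{I_j}F_xu=ah^2E\iint_{0<y'<y<1}G\{p_{V_j}(y)-p_{V_j}(y')\}\,dy'dy+O(ah^3),$$
where $G(z)=\int_0^1A(jh,y+z)H(jh,y)\,dy$.

The function $G$ is even and has mean zero. The double integral is therefore half the integral over the square, which vanishes by (14). So $E\xi_j$ and $Eu$ are $O(ah^3)$. With $u^\circ=u-Eu$, Lemma 4 yields
$$E\|X-\bar X-u^\circ\|_\infty\le Cah^{3/2}=o(n^{-1/2}).$$

*Comparison of the data laws.* Let $u^*$ be an independent copy of $u^\circ$. The divergence of the law with random curve $\bar X+u^\circ$ from the law with curve $\bar X$ satisfies
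$$1+\chi^2=E\exp\Big\{\sigma^{-2}\sum_iu^\circ(t_i)^Tu^*(t_i)\Big\}.$$
Each cell contributes to the exponent a centred term bounded by $Cnh(ah)^2$. Separating even and odd cells by Cauchy–Schwarz and applying Hoeffding's lemma gives
$$1+\chi^2\le\exp(Cn^2a^4h^5)\le\exp(Cc_0^4).$$
For small $c_0$ and large $n$, (F2) and (F3) put both priors within total variation $1/4$ of the same data law. Apply (F1). $\Box$

The next lemma shows that, at a rough coefficient, freedom to move along a field brings with it all the $b$-derivatives of that field.

**Lemma 6.** *Suppose $F_\alpha\in\mathcal B_r$ with $1\le r<\infty$, and let $1/2<\tau<1$. There is a solution $(\alpha_0,\beta_*,X_*)$, with $X_*(0)=X_0(0)$ and $\|\beta_*-\beta_0\|_{(\tau)}\le\rho/2$, along which the solution of*
$$y'=F_xy+F_\alpha+F_b\gamma+q,\qquad y(0)=0,\qquad q=\sum_{|\mu|+|\nu|\le r}c_{\mu\nu}[F_\mu,F_\nu],\tag{15}$$
*can be made arbitrarily small in $L^2$ by a choice of smooth functions $\gamma(t)$ and $c_{\mu\nu}(t)$.*

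*Proof.* Let $\beta_*=\beta_0+c\sum_{j\ge1}2^{-j\tau}\cos(2^jt)\,e_j$, where the $e_j$ run cyclically through the coordinate vectors and $c$ is small. This function is $\tau$-Hölder. If an absolutely convergent series $\sum a_j\cos(2^jt)$ is differentiable at one point, then $a_j=o(2^{-j})$ (Katznelson, 2004, Chapter V, §1). Hence $v^T\beta_*$ is nowhere differentiable for every $v\ne0$.

Let $\varphi\in L^2$ be orthogonal to all solutions of (15) with the term $F_\alpha$ deleted. It suffices to show that $\varphi$ is orthogonal to the solution with $\gamma=0$ and $q=0$.

Define $\lambda'=-F_x^T\lambda-\varphi$ with $\lambda(1)=0$. If $y'=F_xy+z$ and $y(0)=0$, then $\langle\varphi,y\rangle=\langle\lambda,z\rangle$. Thus $\lambda$ annihilates $F_b$ and all the brackets in (15).

Suppose that $\lambda^TG=0$ along the solution, for a smooth field $G$. At any $t$ where $\lambda$ is differentiable, expansion gives
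$$0=\lambda(t)^TG_b\{\beta_*(t+z)-\beta_*(t)\}+c_tz+o(z)$$
for some number $c_t$, because $2\tau>1$. Nowhere differentiability forces $\lambda^TG_b=0$ at almost every $t$, and then everywhere by continuity.

By induction, $\lambda$ annihilates $\mathcal B_r$. In particular $\langle\lambda,F_\alpha\rangle=0$, as required. $\Box$

It remains to produce the bracket term in (15) by oscillations whose effect cannot be detected.

**Lemma 7.** *(a) We have $\sqrt nR_n(s)\to\infty$ if $F_\alpha\in\mathcal B_1$ and $s<1$, or if $F_\alpha\in\mathcal B_r$ with $2\le r<\infty$ and $s<1/(2r)$.*

*(b) If $F$ is affine in $b$ and $F_\alpha\in\mathcal B_2$, then $R_n(s)\ge cn^{-(4s+2)/(4s+5)}$ for $0\le s<1/4$.*

*Proof.* In (a) we may assume $s>0$. Fix an arbitrarily large $M$ and put $\eta=Mn^{-1/2}$. Apply Lemma 6 with $\tau>s$, making $M\|y\|_2$ so small that a shift by $\eta y$ costs at most $1/4$ in (F2).

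For $\mathcal B_1$, the parameters $(\alpha_0,\beta_*)$ and $(\alpha_0+\eta,\beta_*+\eta\gamma)$ give trajectories differing by $\eta y+O(\eta^2)$. By (F1), $\liminf\sqrt nR_n(s)\ge M/4$, which settles this case.

Now let $r\ge2$. Choose $\tau>(2rs+3)/4$, and put
$$h=1/\lceil n^{2/(2rs+5)}\rceil,\qquad a=c_0h^s.$$
Then
$$nh^3\to0,\qquad h^{1/2+\tau}=o(n^{-1/2}),\qquad\eta=o(a^rh).\tag{16}$$

*Random arrangements.* Take three copies of each point of $\{-r,\ldots,r\}^k$, making $S$ points in all. Let $\pi$ be the uniform law on their arrangements $v=(v_1,\ldots,v_S)$. For a function $G(v)$, put
$$G^{\rm alt}(z_1,z_2,z_3)=\sum_{p}\operatorname{sgn}(p)\,E_\pi\big(G\mid v_i=z_{p(i)},\ i=1,2,3\big),$$
where $p$ runs over the permutations of $\{1,2,3\}$. Define a signed measure on arrangements by
$$\omega_{\mu\nu}(G)=\nabla_{z_2}^\mu\nabla_{z_3}^\nu G^{\rm alt}(0,0,0),$$
where $\nabla$ denotes forward differences with unit step. It has two properties.

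* **(P1)** It annihilates every function that is symmetric in two of $v_1,v_2,v_3$. This includes constants and functions of a single $v_i$.
* **(P2)** It annihilates polynomials in $v$ of degree less than $|\mu|+|\nu|$.

Property (P1) follows from exchangeability. For (P2), average a monomial over the permutations of $v_4,\ldots,v_S$. By inclusion–exclusion, the result is a polynomial in the power sums $\sum_{i>3}v_i^\kappa$, of the same total degree in $v$. Each power sum equals a constant minus $\sum_{i\le3}v_i^\kappa$. So conditioning on $v_1,v_2,v_3$ does not raise the degree, and (P2) follows.

Let $\psi\ge0$ be a nonzero smooth bump supported in $(0,1)$ and symmetric about $1/2$. Put
$$\phi_v(z)=\sum_{i=1}^Sv_i\psi(Sz-i+1),\qquad\psi_\mu=S^{-1}\int\psi^{|\mu|}.$$
For fixed $(t,x,b,\alpha)$, let $G_v(z)=F(t,x,b+a\phi_v(z),\alpha)$ and
$$\mathcal A(v)=\iint_{0<z'<z<1}\partial_xG_v(z)\{G_v(z')-E_\pi G_v(z')\}\,dz'dz.$$
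Every arrangement uses the same bumps, so $\int_0^1(G_v-E_\pi G_v)=0$. By invariance of $\pi$ under reversal, $E_\pi\mathcal A$ is half the corresponding expected integral over the square. Hence $E_\pi\mathcal A=0$.

Next put $A(z)=S^{-1}\int_0^1F(t,x,b+az\psi(z'),\alpha)\,dz'$ for $z\in\mathbb R^k$. By (P1), the only part of $\mathcal A$ contributing to $\omega_{\mu\nu}(\mathcal A)$ is $\sum_{i<l\le3}A_x(v_l)A(v_i)$. Its alternation is
$$[A(z_1),A(z_2)]+[A(z_2),A(z_3)]+[A(z_3),A(z_1)].$$
Therefore
$$\omega_{\mu\nu}(\mathcal A)=[\nabla^\mu A(0),\nabla^\nu A(0)]=a^{|\mu|+|\nu|}\psi_\mu\psi_\nu\{[F_\mu,F_\nu]+O(a)\}.\tag{17}$$

*The two priors.* For $\iota=0,1$, take $\alpha=\alpha_0+\iota\eta$, $X(0)=X_0(0)$ and
$$\beta(t)=\beta_*(t)+\iota\eta\gamma(t)+a\phi_{v^{(j)}}(t/h-j),\qquad t\in I_j.$$
The arrangements $v^{(j)}$ are independent with laws $\pi+\iota\omega_j$, where
$$\omega_j=\frac\eta h\sum_{|\mu|+|\nu|\le r}\frac{c_{\mu\nu}(jh)}{a^{|\mu|+|\nu|}\psi_\mu\psi_\nu}\,\omega_{\mu\nu}.$$
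These are probability laws whenever $\eta/(a^rh)$ is small. For small $c_0$ and large $n$, both priors are supported on $\Theta_s$.

Define deterministic curves by $\bar X_\iota(0)=X_0(0)$ and
$$\bar X_\iota'=EF(t,\bar X_\iota,\beta(t),\alpha)+\iota\eta q.$$
By (P1), the expectation can be computed under $\pi$ in both cases. Since $a\to0$, Gronwall's inequality gives $\bar X_\iota\to X_*$ and $(\bar X_1-\bar X_0)/\eta\to y$ uniformly.

Apply Lemma 4 with $\bar X=\bar X_\iota$, so that $g=F-EF-\iota\eta q$. Within a cell, the arguments $t$, $\bar X_\iota$ and $\beta_*+\iota\eta\gamma$ vary by $O(h^\tau)$. Freezing them changes $F-EF$ by $O(ah^\tau)$. Hence $\xi_j=O(ah^{1+\tau})$, and by (17),
$$E\xi_j=\iota\Big\{h^2\omega_j(\mathcal A)-\eta\int_{I_j}q\Big\}+O(ah^{2+\tau})=o(\eta h)+O(ah^{2+\tau}),\tag{18}$$
uniformly in $j$.

Let $u^\circ$ be the function $u$ of Lemma 4 for $\iota=0$, regarded as a function of the arrangements. For the same arrangements, the function $u$ for $\iota=1$ differs from it by $O(\eta h)$. Under either prior, (16) and Lemma 4 therefore give
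$$E\|X-\bar X_\iota-u^\circ\|_\infty=o(n^{-1/2}).\tag{19}$$
By (F2), we may replace $X$ by $\bar X_0+u^\circ$ under both priors at a total cost of $1/4+o(1)$.

*Comparison of the data laws.* After this replacement the cells are independent given the design. In cell $j$, write
$$\big(u^\circ(t_i)/\sigma\big)_{t_i\in I_j}=\theta Z(av),\qquad\theta=(nh^3)^{1/2}\le1.$$
By (F3), $Z$ and its derivatives up to order $r$ are bounded in Euclidean norm, uniformly in $n$ and $j$.

Since $E_\pi Z=0$, Jensen's inequality bounds the density of the $\pi$-mixture, relative to pure noise, below by a positive constant. The divergence between the two laws in cell $j$ is thus at most
$$C\iint e^{\theta^2Z(av)^TZ(av')}\omega_j(dv)\,\omega_j(dv')=C\sum_{l\ge0}\frac{\theta^{2l}}{l!}\,|\omega_j(Z^{\otimes l})|^2.$$
As $Z$ is a sum of functions of single $v_i$, the terms $l=0,1$ vanish by (P1). For $l\ge2$, Taylor expansion and (P2) give
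$$|\omega_{\mu\nu}(Z^{\otimes l})|\le C^la^{|\mu|+|\nu|},\qquad\text{so}\qquad|\omega_j(Z^{\otimes l})|\le C^l\eta/h.$$
Each cell therefore has divergence at most $C\theta^4\eta^2/h^2$, and for the whole sample
$$1+\chi^2\le\exp(C\eta^2n^2h^3).\tag{20}$$
The exponent is $CM^2nh^3\to0$. So (F1) gives $\liminf\sqrt nR_n(s)\ge M/4$, and (a) follows.

*The affine case.* For (b), use the same construction with $r=2$, $\beta_*=\beta_0$, $\tau=1$ and $\eta=c_1a^2h$. Now $\mathcal B_2$ is spanned by the $F_{b_i}$ and their brackets. By (ii) we can choose smooth $\gamma,c_{\mu\nu}$ with $F_\alpha+F_b\gamma+q=0$ along $\Gamma$.

Since $E_\pi\phi_v=0$, we have $\bar X_0=X_0$ and $\bar X_1=X_0+O(\eta^2)$. The term $O(a)$ in (17) is absent. Consequently $o(\eta h)$ in (18) improves to $O(\eta h^2+\eta^2h)$, and $a\to0$ is not needed.

Both $\eta^2$ and $\eta h$ are $o(n^{-1/2})$, so (19) and (20) remain valid. The exponent in (20) is at most $Cc_1^2$. For small $c_1$, (F1) gives $R_n(s)\ge\eta/4$. $\Box$

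We now combine the lemmas. Define $s^*$ by the first space in (4) that contains $F_\alpha$:

| First space containing $F_\alpha$ | $\mathcal E_1$ | $\mathcal E_2$ | $\mathcal B_1$ | $\mathcal B_r,\ r\ge2$ | none |
|---|---|---|---|---|---|
| $s^*$ | $\infty$ | $5/4$ | $1$ | $1/(2r)$ | $0$ |

**Theorem 1.** *Assume (i)–(iv) with Gaussian errors.*

*(a) If $s\ge s^*$, then $R_n(s)\asymp n^{-1/2}$. If $0\le s<s^*$, then $\sqrt nR_n(s)\to\infty$. If $s^*=\infty$, then $\alpha$ is not identifiable.*

*(b) The finite values that $s^*$ takes are exactly $5/4$, $1$, $1/4$, the numbers $1/(4j+2)$ for $j\ge1$, and $0$.*

*(c) If $s^*=5/4$, then $R_n(s)\asymp n^{-4s/(4s+5)}$ for $0<s\le5/4$. If $F$ is affine in $b$ and $s^*=1/4$, then $R_n(s)\asymp n^{-(4s+2)/(4s+5)}$ for $0\le s\le1/4$.*

*Proof.* Comparing $\alpha_0$ with $\alpha_0+cn^{-1/2}$ at $\beta=\beta_0$ gives $R_n(s)\ge cn^{-1/2}$ for every $s$. Since the classes are nested, Lemmas 2, 3, 5 and 7 give (c), and also (a) when $s^*$ is finite.

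If $F_\alpha\in\mathcal E_1$, write $F_\alpha=F_b\,c$ with $c$ smooth. For each $t$, solve $\partial_\alpha b=-c(t,X_0(t),b,\alpha)$ with $b=\beta_0(t)$ at $\alpha_0$. This gives a smooth family of parameters with the same trajectory $X_0$, which completes (a).

For (b), we first show that $\mathcal B_r=\mathcal B_{r-1}$ for even $r\ge4$. Take $|\mu|+|\nu|=r$. By the product rule, moving one derivative from one side of $[F_\mu,F_\nu]$ to the other changes its sign modulo $\mathcal B_{r-1}$, provided that neither side is emptied.

The two sides can be exchanged in $r$ such moves. Move one derivative from a side that has at least two, then all the original derivatives of the other side, and then the rest. Thus
$$[F_\mu,F_\nu]\equiv(-1)^r[F_\nu,F_\mu]=-[F_\mu,F_\nu]\pmod{\mathcal B_{r-1}}.$$
This bracket and its $b$-derivatives therefore lie in $\mathcal B_{r-1}$, so only the listed values are possible. The following systems, all of which satisfy (i) and (ii), attain them.

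*The values $5/4$ and $1$.* Consider $m$ Michaelis–Menten experiments
$$X_l'=-\frac{\alpha X_l}{\beta(t)+X_l},\qquad1\le l\le m,$$
with positive parameters and distinct positive initial values. Put $z_l=1/(b+x_l)$. The $l$th component of $\partial_b^jF$ is $(-1)^jj!\,z_l^j$ times that of $F$, while $F_\alpha=F/\alpha$. So $F_\alpha\in\mathcal E_j$ exactly when some polynomial of degree at most $j$ vanishes at $0$ and equals $1$ at every $z_l$. This happens exactly when $j\ge m$. Hence $s^*=5/4$ for $m=2$, and $s^*=1$ for $m\ge3$.

*The values $1/4$ and $0$.* Consider (3) with $p\ge2$. Suppose that the vectors $\mathbf X_d=(X_{dl})_{l\le m}$, $1\le d\le p$, and $\mathbf V=(V_l)_{l\le m}$ are linearly independent along the reference solution.

With noisy covariates, append the equations $X_{dl}'=\gamma_{dl}(t)$ for $d\ge2$, and count the $\gamma_{dl}$ among the unknown coefficients. This says that the covariates have smoothness $s+1$, like the response. The system is affine in its coefficients, and $F_\alpha\notin\mathcal E_1=\mathcal B_1$. The bracket of the fields multiplying $\gamma_{2l}$ and $\beta_2$ is the coordinate vector of $x_{1l}$. Hence $\mathcal B_2=\mathbb R^{mp}$ and $s^*=1/4$.

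With known smooth covariates $\mathbf X_2,\ldots,\mathbf X_p$, the state is $\mathbf X_1$ alone. The fields are $x,\mathbf X_2(t),\ldots,\mathbf X_p(t)$, and their brackets lie in their span. Hence $s^*=0$.

*The values $1/(2r)$ for odd $r\ge3$.* Take a scalar $\beta$ and
$$U_j'=\beta^j\quad(0\le j\le r),\qquad Z'=\alpha+\sum_{j=0}^r(-1)^j\binom rjU_j\beta^{r-j}.$$
Here $F_\alpha$ is the coordinate vector of $Z$. It is not in $\mathcal B_1$, because the $U$-components of $\partial_bF,\ldots,\partial_b^rF$ are linearly independent. Direct calculation gives
$$[F(b),F(b')]=2(b'-b)^rF_\alpha.$$
So the brackets of total order below $r$ vanish, and those of order $r$ span $\mathbb RF_\alpha$. Hence $s^*=1/(2r)$. $\Box$

**Remark 1.** The root-$n$ rate for (3) with exact covariates does not depend on their being smooth. The proof of the last assertion of Lemma 3 uses only Lipschitz dependence on $t$, so it applies uniformly to known covariates from the class used in the noisy model. The loss from $n^{-1/2}$ to $n^{-(4s+2)/(4s+5)}$ is therefore caused by the measurement errors in the covariates.

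**Remark 2.** If $F$ is affine in $b$, then $\mathcal E_1=\mathcal B_1$ and $\mathcal B_2=\mathcal B_\infty$. Theorem 1 then gives the minimax rate for every $s\ge0$. If in addition $k=1$, there are no nonzero brackets, and an identifiable $\alpha$ is root-$n$ estimable when $\beta$ is merely continuous.

## 3. Conclusion

We have determined the smoothness of the time-varying coefficients that is necessary and sufficient for root-$n$ estimation of a constant in (1). The quadratic functional created by noisy covariates limits every estimator, and in model (3) it corresponds to a nonzero Lie bracket.

The results concern a scalar constant, a fully measured state and a fixed neighbourhood of a reference solution with constant ranks. Outside the two cases of Theorem 1(c), we have the exact threshold but not the exact rate below it. Those rates, partially observed systems and adaptation to unknown smoothness remain to be studied.
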